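# Split Conformal Prediction under a Spectral Gap: the Exact Worst-Case Coverage Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much coverage split Conformal Prediction can lose when its $n$ calibration samples come from a Markov chain. Zheng and Proutiere bounded this gap by $\sqrt{t_{\rm mix}\ln(n)/n}$. For stationary chains, the results of Barber and Pananjady give $t_{\rm mix}\ln(n/t_{\rm mix})/n$. We show that neither a finite mixing time nor $\beta$-mixing is needed: the gap is governed by the time to mix from a polynomially warm start. In particular, a stationary chain with relaxation time $t_{\rm rel}$ has gap $\mathcal O(t_{\rm rel}\ln(e+n/t_{\rm rel})/n)$, and this order is optimal. We also find the exact constant. Over stationary chains with absolute spectral gap at least $1-\lambda$, the largest undercoverage at level $1-\alpha$ is asymptotic to $(1-\alpha)\ln(n)/(4n\ln(1/\lambda))$. Reversible chains have a smaller constant, which we identify as well.

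## 1. Introduction

Conformal Prediction (CP) turns the output of a black-box model into a set that contains the true response with a prescribed probability (Vovk et al., 2005). Its split version scores $n$ calibration pairs $(X_i,Y_i)$ and keeps the responses whose score falls below an empirical quantile. For exchangeable data, the resulting set satisfies $\mathbb P[Y_{n+1}\in C_n(X_{n+1})]\ge1-\alpha$.

Samples from a dynamical system, a random walk or an MCMC algorithm are typically not exchangeable. Zheng and Proutiere (2024) model them as a Markov chain and bound the resulting *coverage gap* by $\mathcal O(\sqrt{t_{\rm mix}\ln(n)/n})$. The mixing time $t_{\rm mix}$ measures how long the chain takes to forget its worst initial state. It is infinite for a Gaussian autoregression, and on bounded-degree expanders it grows with the number of vertices. Both kinds of chain nevertheless have a spectral gap.

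This leads to two questions. *(a) Which property of the chain controls the coverage gap? (b) How large can the gap be when only the spectral gap is known?*

**Contributions.**

1. We bound the gap by $\mathcal O(t_{\rm w}/n)$, where $t_{\rm w}$ is the mixing time from initial laws with polynomially bounded density (Proposition 4.1). A converse holds for each individual chain with an absolute spectral gap (Proposition 5.1).

2. We deduce that the gap of a stationary chain is $\mathcal O(t_{\rm rel}\ln(e+n/t_{\rm rel})/n)$. The logarithm becomes an iterated logarithm under entropy contraction, and it disappears under uniform ergodicity. These bounds are non-asymptotic. They extend to non-stationary starts and to scores trained on the same trajectory (Theorem 4.1).

3. We compute the worst-case undercoverage and overcoverage for a given spectral gap, with exact leading constants, for general and for reversible chains (Theorem 5.1).

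## 2. Related Work

Oliveira et al. (2024) and Zheng and Proutiere (2024) analyze split CP through concentration of the empirical quantile, which gives rates of order $n^{-1/2}$ up to logarithms. The second paper also proposes $K$-split CP, which reduces undercoverage by discarding most calibration samples.

The closest work is that of Barber and Pananjady (2026). For a stationary $\beta$-mixing process and a pretrained score, they bound the undercoverage by $\min_a\{a/(n+1)+2\beta(a)\}$. They also treat overcoverage and trained scores. For a uniformly ergodic chain, their bound has order $t_{\rm mix}\ln(e+n/t_{\rm mix})/n$. We borrow two ideas from them: the test sample should be compared with the other positions of the trajectory, and deleting a few samples changes ranks only slightly. Our results differ from theirs in three ways:

1. We replace $t_{\rm mix}$ by $t_{\rm rel}$. The latter is at most $3t_{\rm mix}$, and it can stay bounded while $\beta(n)$ is arbitrarily close to one.
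2. Our non-asymptotic bounds do not require stationarity.
3. Our lower bounds hold for chains with a prescribed spectral gap and match in the leading constant. Theirs uses a mixture of an i.i.d. sequence and a deterministic cycle.

In other directions, Zhai et al. (2026) replace mixing by functional dependence and obtain rates $n^{-1/3}$ and $n^{-1/2}$. Ramos et al. (2026) study coverage conditionally on the calibration data.

The two functions of $\lambda$ in Theorem 5.1 are known from random walks on groups. There they are the lower bounds on entropy due to Avez (1976) and to Gouëzel et al. (2015).

## 3. Preliminaries

This section introduces the measures of mixing that we compare, and recalls split CP.

### 3.1 Markovian data

Let $Z_i=(X_i,Y_i)$ be a homogeneous Markov chain on a standard Borel space, with kernel $P$ and invariant law $\pi$. We write $P^*$ for the time-reversed kernel.

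**Warm-start mixing time.** A law $\nu$ is *$M$-warm* if $\nu\le M\pi$, a standard notion in the analysis of sampling algorithms. By convention, every law is $\infty$-warm. Define
$$t_{\rm w}(M)=\inf\{t\ge1:\ \|\nu P^t-\pi\|_{TV}\le1/4\ \text{ for all $M$-warm }\nu\}.$$
The usual mixing time is $t_{\rm mix}=t_{\rm w}(\infty)$.

**Spectral gap and entropy contraction.** Let $\lambda(P)$ be the norm of $P$ on the centered functions of $L^2(\pi)$. The absolute spectral gap is $1-\lambda(P)$. Set
$$t_{\rm rel}=\inf\{t\ge1:\lambda(P^t)\le\tfrac12\},\qquad t_{\rm ent}=\inf\{t\ge1:{\rm KL}(\nu P^t\|\pi)\le\tfrac12{\rm KL}(\nu\|\pi)\ \ \forall\nu\}.$$

**Connections.** Let $\nu$ be $M$-warm. Then $\|\nu P^t-\pi\|_{TV}\le\frac12\sqrt M\,\lambda(P^t)$ by Cauchy–Schwarz, and ${\rm KL}(\nu\|\pi)\le\ln M$. Using Pinsker's inequality for the second bound, we get
$$t_{\rm w}(M)\le t_{\rm rel}\lceil\log_2(2\sqrt M)\rceil,\qquad t_{\rm w}(M)\le t_{\rm ent}\lceil\log_2(8\ln(eM))\rceil.\tag{1}$$
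Moreover $t_{\rm rel}\le3t_{\rm mix}$ by Riesz–Thorin interpolation, since $f\mapsto P^{3t_{\rm mix}}f-\pi f$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$.

Suppose that we append to each state a variable drawn independently given that state, such as a noisy response. None of the quantities above increases, and reversibility is preserved.

### 3.2 Split Conformal Prediction

A model $\Theta$, with values in a standard Borel space, is fitted on training data. It determines a real-valued score $s(z)$, jointly measurable in $(\Theta,z)$. The calibration data are $Z_1,\dots,Z_n$ and the test sample is $Z_m$, where $m=n+1$.

Let $\hat q$ be the $k$-th smallest calibration score, with $\hat q=\infty$ if $k=m$. The prediction set is $C_n(x)=\{y:s(x,y)\le\hat q\}$. The standard choice is $k=\lceil(1-\alpha)m\rceil$.

Let $R_j$ be the rank of $s(Z_j)$ among $s(Z_1),\dots,s(Z_m)$, with ties broken by i.i.d. uniform variables. We define the *coverage gap* uniformly over all levels:
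$$\gamma=\max_{1\le k\le m}\big|\mathbb P[R_m\le k]-k/m\big|.$$
For the standard choice of $k$,
$$1-\alpha-\gamma\le\mathbb P[Y_{n+1}\in C_n(X_{n+1})]\le1-\alpha+\gamma+1/m.$$
As for i.i.d. data, the first inequality always holds. The second holds when ties have probability zero or are broken at random.

### 3.3 Notation

Under $\mathbb P_\nu$, the chain starts from $Z_1\sim\nu$. We write $\nu f=\int f\,d\nu$. The norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ refer to $\pi$. The value of a constant $C$ may change from line to line.

## 4. Split CP for Markov Chains

### 4.1 Marginal coverage from a warm start

For a fixed score, let $\Delta_m(\nu)=\max_k|\mathbb P_\nu[R_m\le k]-k/m|$. Our basic bound has a free parameter $r$, which we choose afterwards.

**Proposition 4.1.** *There is a universal constant $C$ such that, for every chain, every fixed score, every $w\in[1,\infty]$, every $w$-warm $\nu$ and every $r\ge1$,*
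$$\Delta_m(\nu)\le C\Big(\frac{t_{\rm w}(wr^{13})}{m}+\frac1r\Big).$$

Warm starts suffice because a rank depends on a segment of the trajectory only through a count and the level of one score. After rounding, this information takes polynomially many values. Conditioning on it therefore leaves the chain polynomially warm, however large the state space is.

### 4.2 Marginal coverage with and without restart

We consider the two scenarios of Zheng and Proutiere (2024). In each, $H_b$ measures how far the chain is from stationarity after $b$ calibration steps, given the fitted model.

*1. With restart.* The calibration trajectory is independent of $\Theta$ and starts from $\nu_1$. Set $H_b={\rm KL}(\nu_1P^b\|\pi)$.

*2. Without restart.* The model $\Theta$ is computed from the samples $Z_i$, $i\le0$, of the same trajectory. Set $H_b={\rm KL}({\rm Law}(Z_{b+1})\|\pi)+I(\Theta;Z_{b+1})$, where $I$ is mutual information.

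**Theorem 4.1.** *There is a universal constant $C$ such that, with or without restart, for every $n\ge1$ and every integer $b\ge0$,*
$$\gamma\le\frac Cn\Big[b+t_{\rm rel}\Big(\ln\big(e+\tfrac n{t_{\rm rel}}\big)+H_b\Big)\Big],\tag{2}$$
$$\gamma\le\frac Cn\Big[b+t_{\rm ent}\ln\Big(e+\ln\big(e+\tfrac n{t_{\rm ent}}\big)+H_b\Big)\Big].\tag{3}$$
*In addition, $\gamma\le Ct_{\rm mix}/n$ for every initial law and every training algorithm.*

The parameter $b$ appears only in the analysis, and the method uses all the calibration data. For a restart from $\pi$, one takes $b=0$, and then $H_0=0$. Since $\gamma$ is uniform in $k$, raising the index $k$ by $\lceil m\gamma\rceil$ (up to $m$) restores coverage $1-\alpha$ without thinning.

The term $H_b$ cannot be dropped from (2). Consider the *countdown chain* on $\mathbb N$, a version of the reversed winning streak (Levin and Peres, 2017). It moves from $x\ge1$ to $x-1$, and from $0$ to a geometric random state. It has a spectral gap (Appendix A.6). Start it at $n$ and use the score $-x$. Then $H_0=\mathcal O(n)$, and the test sample always has the largest score.

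## 5. The Worst-Case Coverage Gap

In this section the chain is stationary and the score is fixed. The index $k=k_n$ is any sequence with $k/m\to1-\alpha\in(0,1)$. We write ${\rm cov}=\mathbb P_\pi[R_m\le k]$.

### 5.1 A converse for each chain

Proposition 4.1 gives $\gamma\le Ct_{\rm w}(n^{13})/n$. Up to the exponent of $n$ and an additive $\mathcal O(1/n)$ term, this bound is of the right order for every chain with an absolute spectral gap.

**Proposition 5.1.** *Let the covariates form a stationary chain with $\lambda(P)<1$. For every large $n$, there is a conditional law of $Y$ given $X$ such that, with conditionally independent responses and the score $|y|$,*
$$\frac km-{\rm cov}\ge\frac1m\Big(\frac{\alpha(1-\alpha)}{64}\,t_{\rm w}(n^{1/3})-C\Big),$$
*where $C$ depends only on $\lambda(P)$.*

### 5.2 Exact constants

For $\lambda\in(0,1)$, let $\mathcal M(\lambda)$ be the class of all pairs formed by a stationary chain with $\lambda(P)\le\lambda$ and a score. Let $\mathcal M^{\rm rev}(\lambda)$ be the subclass in which the chain is reversible. Put
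$$h=\begin{cases}2\ln(1/\lambda)&\text{for }\mathcal M(\lambda),\\[2pt]2\sqrt{1-\lambda^2}\,\operatorname{artanh}\sqrt{1-\lambda^2}&\text{for }\mathcal M^{\rm rev}(\lambda).\end{cases}$$

**Theorem 5.1.** *(1. Fixed spectral gap) Fix $\lambda\in(0,1)$. Over either class, as $n\to\infty$,*
$$\sup\Big(\frac km-{\rm cov}\Big)=(1+o(1))\frac{(1-\alpha)\ln n}{2hn},\qquad\sup\Big({\rm cov}-\frac km\Big)=(1+o(1))\frac{\alpha\ln n}{2hn}.$$

*(2. Varying spectral gap) Let $\lambda=\lambda_n$ be bounded away from $0$, with $n(1-\lambda)\to\infty$. Then the two suprema are at least the right-hand sides above, with $\ln n$ replaced by $\ln(n(1-\lambda))$.*

*The lower bounds are attained by scores that are almost surely distinct.*

We draw three consequences.

- For $\lambda\ge1/2$, we have $h=\mathcal O(1-\lambda)$, and $t_{\rm rel}\le\lceil1/(1-\lambda)\rceil$ throughout each class. So the order $t_{\rm rel}\ln(n/t_{\rm rel})/n$ in (2) is optimal jointly in $n$ and $t_{\rm rel}$, even for reversible chains.
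- As $\lambda\to1$, the two values of $h$ behave as $2(1-\lambda)$ and $4(1-\lambda)$. For slow chains, reversibility halves the worst-case constant.
- For fixed $\lambda$, the smallest index that guarantees coverage $1-\alpha$ over the whole class is $(1-\alpha)\big(m+(1+o(1))\ln(n)/(2h)\big)$.

## 6. Examples

We take a restart from $\pi$ and responses that are conditionally independent given the covariates.

**Random walks on expanders.** Let the covariates follow the simple random walk on a $3$-regular graph with $V$ vertices, with $\lambda(P)\le\lambda<1$. Then $t_{\rm mix}\ge\log_3(3V/4)$ and $\beta(n)\ge1-3^n/V$. Bounds based on these quantities become trivial when $V$ is large. In contrast, (2) gives $\gamma=\mathcal O(\ln(n)/n)$ uniformly in $V$.

**The Gaussian autoregressive model.** Let $X_{i+1}=\theta X_i+\varepsilon_{i+1}$ in $\mathbb R^d$, with standard Gaussian noise and $0<\theta<1$. Here $t_{\rm mix}=\infty$. By the Gaussian log-Sobolev inequality (Gross, 1975), each step contracts the KL divergence to $\pi$ by a factor $\theta^2$. Hence (3) gives $\gamma=\mathcal O(\ln\ln(n)/n)$ uniformly in $d$.

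Conversely, conditioning the first coordinate to exceed $\sqrt{\ln M}$ gives an $M$-warm law for large $M$. This law needs order $\ln\ln M$ steps to mix. By Proposition 5.1, the worst-case gap for this covariate process is therefore of exact order $\ln\ln(n)/n$.

## 7. Conclusion

The coverage gap of split CP on a Markov chain is controlled by mixing from warm starts. This gives the optimal rate under a spectral gap, and a finer analysis gives the exact constants. We prove that these constants are exact only for fixed $\lambda$. When $\lambda_n\to1$, our upper and lower bounds match up to a universal factor. We have not optimized the constant $C$ or the exponent $13$ in Proposition 4.1. Explicit values would make the index correction of Section 4.2 usable for moderate $n$.

# Appendix

## A. Proofs

### A.1 Notation and tools

We append the uniform tie-breaking variable $\xi$ to the state. We write $\preceq$ for the lexicographic order of the pairs $(s,\xi)$, so that $R_j=\#\{i\le m:Z_i\preceq Z_j\}$.

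Let $F$ be the distribution function of $s$ under $\pi$, and let $U=F(s-)+\xi(F(s)-F(s-))$. This function of the state is nondecreasing for $\preceq$, and it is uniform on $[0,1]$ under $\pi$. Given an integer $K$, the *cell* of $Z_i$ is $c_i=\max(1,\lceil KU_i\rceil)$. Thus
$$c_i<c_j\ \Longrightarrow\ Z_i\preceq Z_j\ \Longrightarrow\ c_i\le c_j.\tag{4}$$

Put $u=k/m$ and $p_j=\mathbb P_\pi[R_j\le k]$. The ranks almost surely form a permutation, so
$$\sum_{j=1}^m(p_j-u)=0.\tag{5}$$

For $u_-\le u_+$, let $\mathcal E$ be the event $\#\{i\le m:U_i\le u_-\}\le k\le\#\{i\le m:U_i\le u_+\}$. On $\mathcal E$, $U_j\le u_-$ implies $R_j\le k$, and $U_j>u_+$ implies $R_j>k$. Hence
$$\big|p_j-\mathbb P_\pi[U_j\le u_-]-\mathbb P_\pi[R_j\le k,\ u_-<U_j\le u_+]\big|\le\mathbb P_\pi[\mathcal E^c].\tag{6}$$

We use the following form of Bernstein's inequality (Paulin, 2015, Section 3; Jiang et al., 2018). If $\lambda(P)\le\lambda<1$, $m(1-\lambda)\ge1$, $|f|\le1$ and $\pi f=0$, then for $x>0$,
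$$\mathbb P_\pi\Big[\Big|\sum_{i\le m}f(Z_i)\Big|>x\Big]\le2\exp\Big(-\frac{(1-\lambda)x^2}{16m\|f\|_2^2+20x}\Big).\tag{7}$$

All other notation is local to its subsection, unless stated otherwise.

### A.2 Proof of Proposition 4.1

After a reduction, we prove a decoupling lemma. We use it to compare both an interior rank $R_j$ and the test rank $R_m$ with the same decoupled variable. We then average over $j$.

**Reduction and test functions.** We may assume $t_{\rm w}(wr^{13})<\infty$. Let $t=\max(t_{\rm w}(wr^{13}),\lceil m/r\rceil)$, and then decrease $r$ to $m/t$. The distance to $\pi$ does not increase with time, so every $wr^{13}$-warm law is within $1/4$ of $\pi$ after $t$ steps.

It suffices to show $\Delta_m(\nu)\le C/r$, and we may assume that $r$ exceeds a large universal constant. Set
$$K=\lceil r^2\rceil,\qquad L=\lceil3\ln r/\ln(20/11)\rceil.$$
Then $(11/20)^L\le r^{-3}$ and $5^{L-1}\le r^9$.

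Fix $k$. Let $\eta\in(0,1/11]$ be a constant to be chosen, and define
$$\psi(x)=(1+\eta)^{-|x-k|/t},\qquad\phi^+(x)=\psi(x\vee k),\qquad\phi^-(x)=1-\psi(x\wedge k).$$
These functions take values in $[0,1]$. Both $\phi^\pm$ are nonincreasing, $\phi^-\le\mathbf 1\{\cdot\le k\}\le\phi^+$, and $\phi^+-\phi^-=\psi$.

Each $g\in\{\phi^+,\phi^-,\psi\}$ satisfies $|g'|\le t^{-1}\ln(1+\eta)\,\psi$ almost everywhere. Integrating, with $\psi(x+y)\le(1+\eta)^{|y|/t}\psi(x)$, gives
$$|g(x+y)-g(x)|\le\eta\,\psi(x)\qquad\text{for }|y|\le t.\tag{8}$$

**Decoupling.** Fix $x\in\mathbb R$ and $c\in\{0,\dots,K\}$. Define $(B_a,I_a)_{a\ge1}$ in one of two ways:

- (i) $B_a=\#\{i\le a:c_i\le c\}$ and $I_a=1$;
- (ii) $B_a=\#\{i\le a:Z_i\preceq Z_a\}$ and $I_a=\mathbf 1\{c_a=c\}$.

For $g\in\{\phi^+,\phi^-,\psi\}$, let $g_a(z)=\mathbb E[g(x+B_a)I_a\mid Z_1=z]$.

**Lemma A.1.** *If $a>Lt$ and $\mu$ is $wr^4$-warm, then $|\mu g_a-\pi g_a|\le6\eta\,\pi\psi_a+r^{-3}$.*

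*Proof.* Let $D_W(f)$ be the supremum of $|\mu f-\pi f|$ over $W$-warm laws $\mu$. Take such a law, with $W\le wr^{13}$. Write the Jordan decomposition $\mu P^t-\pi=\mu_+-\mu_-$, whose two parts have the same mass $d\le1/4$.

Since $\mu_+\le W\pi$ and $\mu_-\le\pi$, the two laws $4\mu_\pm+(1-4d)\pi$ are $5W$-warm. Their difference is $4(\mu P^t-\pi)$. Therefore, for bounded $f$,
$$D_W(P^tf)\le\tfrac12D_{5W}(f).\tag{9}$$

Deleting the first $t$ samples changes $B_a$ by at most $t$ and leaves $I_a$ unchanged. By (8) and the Markov property, for every $a>t$,
$$|g_a-P^tg_{a-t}|\le\eta\,\psi_a\quad\text{pointwise}.\tag{10}$$
Taking $g=\psi$ and integrating against $\pi$ repeatedly gives $\pi\psi_{a-lt}\le(1+\eta)^l\pi\psi_a$.

For $0\le l\le L$, let $d_l$ be the maximum of $D_{5^lwr^4}(g_{a-lt})$ over the three functions $g$. By (9) and (10), for $l<L$,
$$d_l\le\tfrac12d_{l+1}+\eta\big(2(1+\eta)^l\pi\psi_a+d_l\big).$$
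Since $d_L\le1$, iterating gives
$$d_0\le(2-2\eta)^{-L}+\frac{4\eta}{1-3\eta}\pi\psi_a\le r^{-3}+6\eta\,\pi\psi_a.\qquad\square$$

**A comparison relation.** For real random variables, write $X\approx Y$ if
$$|\mathbb E\phi^\pm(X)-\mathbb E\phi^\pm(Y)|\le C\eta\,\mathbb E\psi(Y)+C/r$$
for both signs, with a universal $C$ that does not depend on $\eta$. We apply the following rules a bounded number of times.

- (a) If $\mathbb P[|X-Y|>t]\le1/r$, then $X\approx Y$. This follows from (8).
- (b) If $X\approx Y$ and $Y\approx T$, then $X\approx T$. Indeed, $\psi=\phi^+-\phi^-$ gives $\mathbb E\psi(Y)\le(1+2C\eta)\mathbb E\psi(T)+2C/r$.
- (c) If $X'\le X\le X''$, $X'\approx T$ and $X''\approx T$, then $X\approx T$. This follows from the monotonicity of $\phi^\pm$.

Call $j$ *interior* if both $j$ and $j'=m-j$ exceed $Lt$. Fix an interior $j$.

In a stationary trajectory, let $A$ be the rank of $Z_j$ among $Z_1,\dots,Z_j$, and let $\kappa=c_j$. In an independent stationary trajectory of length $j'$, let $N'(c)$ be the number of samples with cell at most $c$. Define
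$$T_j=A+N'(\kappa).$$
The mean of $N'(\kappa)-N'(\kappa-1)$ is $j'/K\le t/r$. By Markov's inequality and (a),
$$A+N'(\kappa-\iota)\approx T_j\qquad\text{for }\iota\in\{0,1\}.\tag{11}$$

Below, a bar denotes rounding down to a multiple of $t$. A rounded count takes at most $r+1$ values, so there are at most $4r^3$ pairs (rounded count, cell).

**The interior rank: $R_j\approx T_j$ under $\mathbb P_\pi$.** Let $N(c)=\#\{j<i\le m:c_i\le c\}$. By (4),
$$A+N(\kappa-1)\le R_j\le A+N(\kappa).$$
Fix $\iota\in\{0,1\}$ and partition according to the value of $(\bar A,\kappa)$. The atoms of probability less than $r^{-4}$ have total probability at most $4/r$. Given any other atom, the sequence $(Z_i)_{i>j}$ is a chain with kernel $P$ and an $r^4$-warm initial law.

Apply Lemma A.1(i) with $a=j'$ on each such atom, and sum. This gives
$$\bar A+N(\kappa-\iota)\approx\bar A+N'(\kappa-\iota).$$
Rules (a) and (b), together with (11), yield $A+N(\kappa-\iota)\approx T_j$. Rule (c) concludes.

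**The test rank: $R_m\approx T_j$ under $\mathbb P_\nu$.** Take the trajectory started from $\nu$ independent of $(A,\kappa,N')$. Along this trajectory, let now $N(c)=\#\{i\le j':c_i\le c\}$, and let $A'$ be the rank of $Z_m$ among the last $j$ samples. By (4),
$$N(c_m-1)+A'\le R_m\le N(c_m)+A'.$$
Fix $\iota\in\{0,1\}$ and let $E_{c,x}=\{\bar N(c-\iota)=x\}$. For $g=\phi^\pm$,
$$\mathbb Eg\big(\bar N(c_m-\iota)+A'\big)=\sum_{c,x}\mathbb P[E_{c,x}]\;\mathbb E\big[g(x+A')\mathbf 1\{c_m=c\}\mid E_{c,x}\big].$$
We replace each conditional expectation by $\mathbb E[g(x+A)\mathbf 1\{\kappa=c\}]$.

The terms with $\mathbb P[E_{c,x}]<r^{-4}$ change by at most $4/r$ in total. For every other term, the law of $Z_{j'+1}$ given $E_{c,x}$ is $wr^4$-warm, so Lemma A.1(ii) applies with $a=j$. Its additive errors sum to at most $Kr^{-3}\le2/r$. Its other errors sum to at most $6\eta\,\mathbb E\psi(\bar N(\kappa-\iota)+A)$. Hence
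$$\bar N(c_m-\iota)+A'\approx\bar N(\kappa-\iota)+A.$$
By (a) and (b), the bars can be removed.

Next, condition on $(A,\kappa)$ and apply Lemma A.1(i) with $\mu=\nu$ and $a=j'$. This gives $N(\kappa-\iota)+A\approx N'(\kappa-\iota)+A$. We conclude by (11), (b) and (c).

**Averaging over $j$.** The relation $R_j\approx T_j$ implies
$$\mathbb E\psi(T_j)\le\mathbb E_\pi\psi(R_j)+2C\eta\,\mathbb E\psi(T_j)+2C/r.$$
We now fix the universal constant $\eta$ so that $2C\eta\le1/2$. The two comparisons then give
$$|\mathbb E_\nu\phi^\pm(R_m)-\mathbb E_\pi\phi^\pm(R_j)|\le C\big(\mathbb E_\pi\psi(R_j)+1/r\big).$$
The functions $\phi^\pm$ enclose $\mathbf 1\{\cdot\le k\}$ and differ by $\psi$. So, for interior $j$,
$$|\mathbb P_\nu[R_m\le k]-p_j|\le C\big(\mathbb E_\pi\psi(R_j)+1/r\big).\tag{12}$$
The right-hand sides sum to at most $Ct$, because $\sum_j\psi(R_j)=\sum_{x=1}^m\psi(x)\le Ct$ and $m/r=t$.

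At most $2Lt+1\le m/2$ indices are not interior, and a crude estimate suffices for them. Let $B$ be a set of states and let $i\ge Lt$. Under $\mathbb P_\pi$, the covariance of $\mathbf 1_B(Z_1)$ and $\mathbf 1_B(Z_{1+i})$ is at most $1/r$. This is immediate if $\pi(B)<1/r$. Otherwise $\pi(\cdot\mid B)$ is $r$-warm, and $L$ applications of (9) give the bound $2^{-L}\le1/r$.

The empirical frequency of $B$ therefore has variance at most $3L/r$. Take $u_\pm=u\pm(L/r)^{1/3}$ in (6). Chebyshev's inequality gives $|p_j-u|\le7(L/r)^{1/3}$ for every $j$. Since $L=\mathcal O(\ln r)$,
$$\sum_{j\text{ not interior}}|p_j-u|\le CtL^{4/3}r^{-1/3}\le Ct.$$
By (5), the sum of $p_j-u$ over interior $j$ is then also at most $Ct$ in absolute value. Summing (12) over interior $j$ gives $\frac m2|\mathbb P_\nu[R_m\le k]-u|\le Ct$. $\square$

### A.3 Proof of Theorem 4.1

In both scenarios, given $\Theta$, the score is fixed and $(Z_i)_{i\ge1}$ is a chain with kernel $P$ and some initial law $\nu_\Theta$. Thus
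$$\gamma\le\mathbb E\,\Delta_m(\nu_\Theta),\qquad H_b=\mathbb E\,{\rm KL}(\nu_\Theta P^b\|\pi).$$
The bound $Ct_{\rm mix}/n$ is Proposition 4.1 with $w=\infty$ and $r=m$. For (2) and (3), we may assume that the right-hand side is finite and that $b\le m/2$.

**Removing the first $b$ samples.** This lowers the test rank by an amount between $0$ and $b$. Both $(k-b)_+/(m-b)$ and $\min(1,k/(m-b))$ are within $b/m$ of $k/m$. Hence
$$\Delta_m(\nu)\le b/m+\Delta_{m-b}(\nu P^b).$$

**Decomposition into warm laws.** A similar level-set computation appears in Li and El Gamal (2018). Let $\mu$ have density $f$ with respect to $\pi$, and put $G(y)=\pi(f>y)$. Then $G$ is a probability density on $(0,\infty)$, and
$$\mu=\int G(y)\,\pi(\cdot\mid f>y)\,dy.$$
The component indexed by $y$ is $w_y$-warm, with $w_y=1/G(y)$. Gibbs' inequality against the density $(1+y)^{-2}$ gives
$$\int G(y)\ln w_y\,dy\le2\int G(y)\ln(1+y)\,dy\le2\pi\big(f\ln(1+f)\big)\le2\,{\rm KL}(\mu\|\pi)+2.$$

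**Choice of $r$.** Apply Proposition 4.1 and (1) to each component of $\mu=\nu_\Theta P^b$. With $r=e+n/t_{\rm rel}$, its value of $\Delta_{m-b}$ is at most $Ct_{\rm rel}(\ln r+\ln w_y)/n$. With $r=e+n/t_{\rm ent}$, it is at most $Ct_{\rm ent}\ln(e+\ln r+\ln w_y)/n$.

The function $\Delta_{m-b}$ is convex. Averaging over $y$ and $\Theta$ gives (2), and it gives (3) by Jensen's inequality. $\square$

### A.4 A coverage formula for three-level scores

Both lower bounds use the following construction. Consider a stationary chain with $\lambda(P)\le\lambda<1$. In Appendices A.4–A.6, we set
$$\tau=\frac1{1-\lambda},\qquad r=\frac m\tau,\qquad\ell=\ln r.$$

Let $a_0,a_1,a_2$ be nonnegative functions of the state that sum to one. Given the trajectory, each sample in state $x$ independently receives the label $i\in\{0,1,2\}$ with probability $a_i(x)$. Its response, which is also its score, is its label plus an independent uniform variable on $[0,1]$. The scores are almost surely distinct. Put
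$$\varepsilon=\pi a_1,\qquad d\mu=(a_1/\varepsilon)\,d\pi,\qquad f=a_0+\tfrac12a_1-u.$$

**Lemma A.2.** *Suppose that $\pi f=0$, that $\varepsilon\ge\ell^4/\sqrt r$, and that $r$ exceeds a universal constant. Then, with a universal implied constant,*
$$m({\rm cov}-u)=\sum_{l\ge0}\mu P^lf+\mathcal O(\tau).$$

*Proof.* Let $\chi_i$ be the indicator that sample $i$ has label $1$. Let $N_0$ and $N_1$ be the numbers of labels $0$ and $1$ among the $m$ samples. Define the centered variables
$$F_i=\mathbf 1\{\text{sample $i$ has label }0\}+\tfrac12\chi_i-u,\qquad W=\sum_{i\le m}F_i,\qquad V=\frac1{m\varepsilon}\sum_{i\le m}(\chi_i-\varepsilon).$$
Then $N_1=m\varepsilon(1+V)$ and $k-N_0=N_1/2-W$. Write $\mathbb E^*=\mathbb E[\,\cdot\mid\chi_m=1]$.

By (7), the event
$$\mathcal G=\big\{|W|\le\ell\tau\sqrt r,\ \ |V|\le\ell/\sqrt{r\varepsilon}\big\}$$
has probability at least $1-4e^{-\ell^2/36}$. We always have $|W|\le\tau r$ and $|V|\le1/\varepsilon\le\sqrt r$. So inserting or removing $\mathbf 1_{\mathcal G}$ in the expectations of the polynomials below costs $\mathcal O(\tau)$, under both $\mathbb E$ and $\mathbb E^*$.

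On $\mathcal G$ we have $|V|\le1/2$ and $|W|\le m\varepsilon/4$, so $0\le k-N_0\le N_1$. Given the labels, the test sample is then covered with probability $1$, $(k-N_0)/N_1$ or $0$, according as its label is $0$, $1$ or $2$. Therefore
$$m({\rm cov}-u)=-\mathbb E^*\Big[\frac W{1+V}\mathbf 1_{\mathcal G}\Big]+\mathcal O(\tau)=-\mathbb E^*W+\mathbb E^*[WV]+\mathcal O(\tau).\tag{13}$$
The last step uses $|W|V^2\le\ell^3\tau/(\varepsilon\sqrt r)\le\tau$ on $\mathcal G$.

We next remove the conditioning from the second term. Let $L=\lceil2\tau\ell\rceil$, and let $W'$ and $V'$ be obtained by dropping the last $L$ summands. On $\mathcal G$,
$$|WV-W'V'|\le L|V|+(|W|+L)\frac L{m\varepsilon}=\mathcal O(\tau).$$
Since $\lambda^L\le r^{-2}$, the Markov property and Cauchy–Schwarz give
$$\big|\mathbb E^*[W'V']-\mathbb E[W'V']\big|\le\lambda^L\varepsilon^{-1/2}\,\frac m\varepsilon\le\tau.$$
Hence $\mathbb E^*[WV]=\mathbb E[WV]+\mathcal O(\tau)$.

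Finally, extend the stationary process to times in $\mathbb Z$, and let $\delta_l=\mathbb E[F_l\mid\chi_0=1]$. Then $|\delta_l|\le\varepsilon^{-1/2}\lambda^{|l|}$, and
$$\mathbb E^*W=\sum_{-m<l\le0}\delta_l,\qquad\mathbb E[WV]=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)\delta_l.$$
Also $m^{-1}\sum_{l\in\mathbb Z}|l\delta_l|\le2\tau^2\varepsilon^{-1/2}/m=\mathcal O(\tau)$. So (13) equals $\sum_{l\ge1}\delta_l+\mathcal O(\tau)$. The lemma follows, since $\delta_l=\mu P^lf$ for $l\ge1$ and $|\mu f|\le1$. $\square$

### A.5 Proof of Proposition 5.1

Take $\lambda=\lambda(P)$ and $M=n^{1/3}$. If $t_{\rm w}(M)=1$, i.i.d. responses suffice. Otherwise, choose an $M$-warm law $\mu$ whose distance to $\pi$ exceeds $1/4$ after $t_{\rm w}(M)-1$ steps.

Let $g_l$ be the density of $\mu P^l$, and let $G=\sum_{l\ge0}(g_l-1)$. Then $\pi G=0$ and $\|G\|_2\le\tau\sqrt M$.

**A lower bound on $\|G\|_1$.** Put $J=1+\lfloor8\|G\|_1\rfloor$. Since $\sum_{l<J}g_l-J=G-(P^*)^JG$,
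$$\sum_{l<J}\pi(g_l-J)_+\le\pi\big(G-(P^*)^JG\big)_+\le\|G\|_1.$$
So some $l<J$ satisfies $\pi(g_l-J)_+\le1/8$. Splitting $g_l=(g_l-J)_++\min(g_l,J)$ gives
$$\|\mu P^{l+i}-\pi\|_{TV}\le\tfrac18+\tfrac12J\lambda^i.$$
It follows that $t_{\rm w}(M)\le J+\lceil\tau\ln(4J)\rceil\le2J+C$. Hence $\|G\|_1\ge t_{\rm w}(M)/16-C$.

**The labels.** Let $a_1=g_0/M$, so that $\varepsilon=1/M$. Let
$$a=u-\tfrac12\alpha(1-\alpha)\big(\mathbf 1\{G>0\}-\pi(G>0)\big),\qquad a_0=(1-a_1)(a+\zeta),$$
where $\zeta$ is a constant. Then
$$f=(a-u)+\zeta+a_1\big(\tfrac12-a-\zeta\big).$$
Choose $\zeta$ so that $\pi f=0$. Then $\zeta=\mathcal O(\varepsilon)$, so $a+\zeta\in[0,1]$ for large $n$, and the label probabilities are valid.

We have $\pi(a_1|G|)\le\sqrt\varepsilon\,\|G\|_2\le\tau$. Therefore
$$\sum_{l\ge0}\mu P^lf=\pi(Gf)=-\tfrac14\alpha(1-\alpha)\|G\|_1+\mathcal O(\tau).$$
Lemma A.2 applies for large $n$ and gives the result. $\square$

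### A.6 Proof of Theorem 5.1: lower bounds

We prove part 2, which contains the lower bounds of part 1. Implied constants may depend on $\alpha$ and on $\inf_n\lambda_n$.

**The two chains.** Both chains live on $\mathbb N=\{0,1,\dots\}$, have invariant law $\pi(x)=(1-\vartheta)\vartheta^x$, and drift towards $0$ at a speed $v$.

For $\mathcal M(\lambda)$, take the countdown chain, which moves from $x\ge1$ to $x-1$ and from $0$ to a sample of $\pi$. Set $\vartheta=\lambda^2$ and $v=1$. If $\pi g=0$, then $\|Pg\|_2^2=\vartheta\|g\|_2^2$. So $\lambda(P)=\lambda$.

For $\mathcal M^{\rm rev}(\lambda)$, set $v=\sqrt{1-\lambda^2}$ and $\vartheta=(1-v)/(1+v)$. The chain moves from $x$ to $x+1$ with probability $(1-v)/2$, and to $(x-1)_+$ otherwise. It is reversible. Write $\nabla g(x)=g(x+1)-g(x)$ and $\nabla g(-1)=0$. Then
$$\nabla Pg(x)=\tfrac{1-v}2\nabla g(x+1)+\tfrac{1+v}2\nabla g(x-1),$$
so that
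$$\|\nabla Pg\|_2\le\big(\tfrac{1-v}2\vartheta^{-1/2}+\tfrac{1+v}2\vartheta^{1/2}\big)\|\nabla g\|_2=\lambda\|\nabla g\|_2.$$
Hence $\langle P^lg,(I-P)P^lg\rangle=\frac{1-v}2\|\nabla P^lg\|_2^2\le\lambda^{2l}\|\nabla g\|_2^2$ for all $l$. By the spectral theorem, the spectrum of $P$ lies in $[-\lambda,\lambda]\cup\{1\}$. Only constants are invariant, so $\lambda(P)\le\lambda$.

For both chains, $\vartheta$ is bounded away from $0$, and
$$h=v\ln(1/\vartheta),\qquad\frac1{v(1-\vartheta)}\le\tau,\qquad\tau h=\mathcal O(1).\tag{14}$$

**The labels.** Let $d$ be the largest integer with $\vartheta^d\ge\ell^4/\sqrt r$. Let $d_0$ be the smallest integer with $\vartheta^{d_0}\le\alpha(1-\alpha)/2$. Then $\vartheta^d\to0$, $d_0=\mathcal O(1/(1-\vartheta))$, and $d_0<d$ for large $n$.

Fix $\iota\in\{0,1\}$. Take $a_1=\mathbf 1\{x\ge d\}$, so that $\varepsilon=\vartheta^d$. Take $a_0=\iota$ on $[d_0,d)$. On $[0,d_0)$, take
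$$a_0=\frac{u-\varepsilon/2-\iota(\vartheta^{d_0}-\varepsilon)}{1-\vartheta^{d_0}},$$
which lies in $[0,1]$ for large $n$. Then $\pi f=0$, $|f|\le1$, and $f=\iota-u$ on $[d_0,d)$.

**The sum in Lemma A.2.** Let $g=\sum_{l\ge0}P^lf$. We claim that
$$\mu g=(\iota-u)\frac dv+\mathcal O(\tau).\tag{15}$$

For the countdown chain, $g(x)=\sum_{y\le x}f(y)$. Under $\mu$, the mean of $x-d$ is $\vartheta/(1-\vartheta)$. So (15) follows from (14).

For the reversible chain, integrate $g-Pg=f$ against $\pi$ over $(x,\infty)$. This gives $\nabla g(x)=v^{-1}\pi(f\mid(x,\infty))$. Since $\pi g=0$,
$$\mu g=\frac1v\sum_{x\ge0}\pi\big(f\mid(x,\infty)\big)\cdot(\mu-\pi)\big((x,\infty)\big).$$
For $d_0\le x<d$, the summand equals $(\iota-u+\mathcal O(\vartheta^{d-x-1}))(1-\vartheta^{x+1})$. Its absolute value is at most $1$ for $x<d_0$, and at most $\vartheta^{x+1-d}$ for $x\ge d$. Again (15) follows from (14).

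Finally, $d/v=(\ell/2-4\ln\ell)/h+\mathcal O(\tau)$. By Lemma A.2, (14) and (15),
$$m({\rm cov}-u)=(\iota-u+o(1))\frac\ell{2h}.$$
The choice $\iota=0$ gives the stated undercoverage, and $\iota=1$ gives the stated overcoverage. $\square$

### A.7 Proof of Theorem 5.1: upper bounds

We first bound the time to mix from a warm start, with the sharp constant. We then expand the conditional law of a rank, and average over positions. Here $\lambda$ and $\alpha$ are fixed, and all estimates are uniform over the class.

**Mixing from a warm start.** The reversible case of the next lemma is a Markov chain analogue of Theorem 1.2 of Gouëzel et al. (2015). As in their proof, the main step combines symmetrization with convexity.

**Lemma A.3.** *Fix $\zeta>0$ and let $T=\lceil(1+\zeta)\ln(M)/h\rceil$. As $M\to\infty$, uniformly over the class and over $M$-warm laws $\mu$,*
$$\sum_{l>T}\|\mu P^l-\pi\|_{TV}=o(\ln M).$$

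*Proof.* We always have $\|\mu P^l-\pi\|_{TV}\le\sqrt M\lambda^l$, which proves the lemma for $\mathcal M(\lambda)$. For reversible chains, the same bound handles the times beyond a constant multiple of $\ln M$. By monotonicity in time, it remains to show $\|\mu P^T-\pi\|_{TV}\to0$.

Define $y_0>0$ by $\cosh y_0=1/\lambda$, so that $h=2y_0\tanh y_0$. Let $q\in(1,2)$ and $\varsigma=2/q-1\in(0,1)$. The ratio $\sinh(\varsigma y)/\sinh y$ decreases for $y>0$, so $\cosh(\varsigma y)$ is a concave function of $\cosh y$. Its tangent at $y_0$ gives
$$\cosh(\varsigma y)\le A\cosh y+B\qquad\text{for all }y.$$
The slope is $A=\varsigma\sinh(\varsigma y_0)/\sinh y_0\in(0,1)$, and taking $y=0$ shows $B>0$. Equality at $y_0$ gives
$$\lambda_q:=A+\lambda B=\lambda\cosh(\varsigma y_0)<1.$$
With $e^y=(a/b)^{q/2}$, the tangent inequality becomes
$$\tfrac12(ab^{q-1}+a^{q-1}b)\le\tfrac A2(a^q+b^q)+B(ab)^{q/2},$$
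which extends to all $a,b\ge0$ by continuity.

Let $F\ge0$ be bounded. Reversibility and the inequality $\langle G,PG\rangle\le\lambda\|G\|_2^2+(\pi G)^2$, followed by Cauchy–Schwarz, give
$$\langle F^{q-1},PF\rangle\le A\|F\|_q^q+B\langle F^{q/2},PF^{q/2}\rangle\le\big(\lambda_q+B\,\pi(F>0)\big)\|F\|_q^q.\tag{16}$$

As $q\downarrow1$, we have $\ln(1/\lambda_q)\sim(1-1/q)h$. We can therefore fix $q$ and $z\in(\lambda_q,1)$ such that
$$(1+\zeta/2)\ln(1/z)>(1-1/q)h.$$
Let $f=d\mu/d\pi$, so that $\mu P^l$ has density $P^lf$ and $\|f\|_q\le M^{1-1/q}$. Put
$$T'=\lceil(1+\zeta/2)\ln(M)/h\rceil,\qquad J=\ln^2M,\qquad f_l=(P^lf-J)_+,\qquad F=\sum_{l=0}^{T'}z^{-l}f_l.$$
Jensen's inequality gives $f_{l+1}\le Pf_l$, so $F\le f+z^{-1}PF$. Markov's inequality gives $\pi(F>0)\le(T'+1)/J=o(1)$.

Multiply the inequality for $F$ by $F^{q-1}$ and integrate. By (16) and Hölder's inequality, $(1-\lambda_q/z-o(1))\|F\|_q\le\|f\|_q$. Therefore
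$$\pi f_{T'}\le z^{T'}\|F\|_q=\mathcal O\big(z^{T'}M^{1-1/q}\big)=o(1).$$
Since $0\le P^{T'}f-f_{T'}\le J$, we conclude that $\|P^Tf-1\|_1\le2\pi f_{T'}+J\lambda^{T-T'}=o(1)$. $\square$

**Localization.** Let $K=n^2$ and $L=\lceil\ln^2n\rceil$. Let $u_\pm$ be the multiples of $1/K$ closest to $u\pm C_1\sqrt{\ln(n)/n}$, and let $\mathcal C=\{c:u_-<c/K\le u_+\}$. For a large enough constant $C_1$, (6) and (7) give, for all $j$,
$$p_j=u_-+\frac1K\sum_{c\in\mathcal C}\mathbb P_\pi[R_j\le k\mid c_j=c]+\mathcal O(n^{-2}).\tag{17}$$
In particular, $p_j-u=\mathcal O(\sqrt{\ln(n)/n})$.

For $c\in\mathcal C$, let $\mu_c$ be $\pi$ conditioned on cell $c$, and let $f_c=\mathbf 1\{U\le c/K\}-c/K$.

For a centered function $f$, define $\sigma(f)^2=\lim_a a^{-1}{\rm Var}_\pi\big(\sum_{i\le a}f(Z_i)\big)$. Then $\sigma$ is a seminorm, and $\sigma(f)=\mathcal O(\|f\|_2)$. With $g=\sum_{l\ge0}P^lf$, we also have
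$$\sigma(f)^2=\|g\|_2^2-\|Pg\|_2^2\ge\tfrac14(1-\lambda^2)\|f\|_2^2.$$
So $\sigma_c=\sigma(f_c)$ is bounded above and bounded away from zero. Set
$$x_c=\frac{k-1-nc/K}{\sigma_c\sqrt n},\qquad\delta_c^+=\sum_{l=1}^L\mu_cP^lf_c,\qquad\delta_c^-=\sum_{l=1}^L\mu_c(P^*)^lf_c.$$

**The conditional law of a rank.** Let $\Phi$ be the standard normal distribution function. We claim that, for $c\in\mathcal C$ and for $L<j\le m-L$ or $j=m$,
$$\mathbb P_\pi[R_j\le k\mid c_j=c]=\Phi(x_c)-\frac{\Phi'(x_c)}{\sigma_c\sqrt n}\,\delta+\mathcal O(n^{-1/2}),\qquad\delta=\delta_c^-+\delta_c^+\mathbf 1\{j<m\}.\tag{18}$$

We use the spectral method of Nagaev (1957); see also Hennion and Hervé (2001). The operators $Q_\theta g=P(e^{\mathrm i\theta f_c}g)$ on $L^2(\pi)$ are analytic in $\theta$, and $\|Q_\theta-P\|=\mathcal O(|\theta|)$ near $0$. Put $\kappa=(1+\lambda)/2$. On the circles $|z|=\kappa$ and $|z-1|=(1-\lambda)/4$, the resolvent of $P$ is bounded in terms of $\lambda$ alone.

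Integrating the resolvent of $Q_\theta$ on these circles gives a uniform $\theta_0>0$, a simple eigenvalue $\Lambda(\theta)$ and an eigenfunction $g_\theta$ such that, for real $|\theta|\le\theta_0$,
$$\|Q_\theta^a1-\Lambda(\theta)^ag_\theta\|_2=\mathcal O(|\theta|\kappa^a),\qquad\ln\Lambda(\theta)=-\tfrac12\sigma_c^2\theta^2+\mathcal O(|\theta|^3).$$
The factor $|\theta|$ appears because $(z-P)^{-1}1=(z-1)^{-1}$ has no pole inside $|z|=\kappa$. After decreasing $\theta_0$, we have $|\Lambda(\theta)|\le e^{-\sigma_c^2\theta^2/4}$. For $a\ge L$, it follows that
$$\mu_c\big|Q_\theta^a1-\Lambda(\theta)^{a-L}Q_\theta^L1\big|=\mathcal O(\sqrt K\,|\theta|\kappa^L)=\mathcal O(|\theta|/n).$$
Moreover, $Q_\theta^L1$ is the conditional characteristic function of a sum bounded by $L$. So, pointwise,
$$Q_\theta^L1=1+\mathrm i\theta\sum_{l=1}^LP^lf_c+\mathcal O(L^2\theta^2).$$
The same estimates hold for the operators $\check Q_\theta$ built from $P^*$, with the same $\sigma_c$.

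The past and the future are independent given $Z_j$. Thus, given $c_j=c$, the sum $\sum_{i\le m,\,i\ne j}f_c(Z_i)$ has characteristic function $\mu_c[(\check Q_\theta^{j-1}1)(Q_\theta^{m-j}1)]$. Both factors, and their approximations above, have modulus at most one. So for $|\theta|\le\theta_0$ and a constant $C_2>0$, this characteristic function equals
$$e^{\mathrm i\theta\delta-n\sigma_c^2\theta^2/2}+\mathcal O\Big((n|\theta|^3+L^2\theta^2)e^{-n\theta^2/C_2}+|\theta|/n\Big).$$

We apply Esseen's smoothing inequality (Feller, 1971, Section XVI.3). For distribution functions $F_1,F_2$ with characteristic functions $\hat F_1,\hat F_2$, where $F_2$ has a bounded density, it states that
$$\sup|F_1-F_2|\le\int_{-\theta_0}^{\theta_0}\frac{|\hat F_1-\hat F_2|}{|\theta|}\,d\theta+\frac{8\sup F_2'}{\theta_0}.$$
The conditional distribution function of our sum is therefore within $\mathcal O(n^{-1/2})$ of that of $\mathcal N(\delta,n\sigma_c^2)$. Since $|\delta|\le2L$, a Taylor expansion of $\Phi$ shows that the conditional probability of
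$$\Big\{\sum_{i\ne j}f_c(Z_i)\le k-1-nc/K\Big\}$$
equals the right-hand side of (18).

By (4), on $\{c_j=c\}$, the event $\{R_j\le k\}$ contains this event and is contained in the analogous event for $c-1$. The same calculation applies to $f_{c-1}$, still under $\mu_c$. Since $\|f_c-f_{c-1}\|_2\le K^{-1/2}$, this replacement changes:

- $\sigma_c$ by $\mathcal O(1/n)$;
- $x_c$ by $\mathcal O(\sqrt{\ln n}/n)$;
- $\delta_c^\pm$ by at most $\sum_l\sqrt K\lambda^lK^{-1/2}=\mathcal O(1)$.

These changes are absorbed by the error term, which proves (18).

**Averaging over positions.** We have $|\mathcal C|/K=\mathcal O(\sqrt{\ln(n)/n})$. By (17) and (18), for $L<j\le m-L$,
$$p_m-p_j=\frac1n\sum_{c\in\mathcal C}\omega_c\delta_c^++\mathcal O\Big(\frac{\sqrt{\ln n}}n\Big),\qquad\omega_c=\frac{\sqrt n\,\Phi'(x_c)}{K\sigma_c}.$$
The other $2L$ indices contribute $\mathcal O(L\sqrt{\ln(n)/n})=o(1)$ to the sum (5). Averaging over $L<j\le m-L$ therefore gives
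$$n({\rm cov}-u)=\sum_{c\in\mathcal C}\omega_c\delta_c^++\mathcal O(\sqrt{\ln n}).\tag{19}$$

Across $\mathcal C$, the value of $\sigma_c$ varies by $\mathcal O(\sqrt{u_+-u_-})=\mathcal O(n^{-1/5})$, while $x_c^2=\mathcal O(\ln n)$. Replacing $\sigma_c$ by one common value thus multiplies each $\omega_c$ by $1+o(1)$. The resulting sum is a Riemann sum of $\Phi'$, with vanishing mesh, over an interval that grows to $\mathbb R$. Hence $\Omega=\sum_c\omega_c\to1$.

Since $\omega_c=\mathcal O(\sqrt n/K)$, the law $\mu=\Omega^{-1}\sum_c\omega_c\mu_c$ is $M$-warm with $M=C\sqrt n$. Using $u_-\le c/K\le u_+$ and $L(u_+-u_-)=o(1)$, we get
$$\sum_{l=1}^L\big(\mu P^l(U\le u_-)-u_-\big)-o(1)\ \le\ \frac1\Omega\sum_c\omega_c\delta_c^+\ \le\ \sum_{l=1}^L\big(\mu P^l(U\le u_+)-u_+\big)+o(1).$$

Each term on the left is at least $-u_-$, and each term on the right is at most $1-u_+$. Let $T=(1+\zeta)\ln(n)/(2h)+\mathcal O(1)$ be the time given by Lemma A.3. By that lemma, the terms with $l>T$ sum to $o(\ln n)$ on both sides. With (19), we obtain
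$$-(1-\alpha)(1+\zeta)\frac{\ln n}{2h}-o(\ln n)\ \le\ n({\rm cov}-u)\ \le\ \alpha(1+\zeta)\frac{\ln n}{2h}+o(\ln n).$$
Since $\zeta>0$ is arbitrary, the theorem follows. $\square$
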